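# An Elementary Proof of Data-Driven Nash Equilibrium Seeking for Linear Agents under Partial-Decision Information

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Wang et al. (2026a). By that theorem, feasibility of local semidefinite programs (SDPs), built from noisy data, yields controllers that stabilize a connected network of unknown linear agents and steer their outputs to the unique Nash equilibrium (NE) of an equality-constrained quadratic game. Our proof evaluates the matrix inequality at one vector, examines the largest block of an eigenvector, and counts dimensions. It needs no Petersen lemma, M-matrix theory, or output regulation theorem. As in the original proof, the internal models are taken to contain the constant mode, and an example shows that this cannot be omitted. We also find that the original SDPs are infeasible for three or more agents. The proof does not use this fact. It applies equally to a smaller SDP, which is feasible on any connected graph when the data are exact and sufficiently rich, the local augmented systems are stabilizable, and the costs are weakly coupled.

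## 1 Introduction

When the decisions in a game are outputs of dynamical systems, reaching a Nash equilibrium (NE) is a feedback design problem. Guo and De Persis (2021) treated it by output regulation for linear agents with disturbances. If an agent cannot observe all the decisions on which its cost depends, it can estimate them through a consensus protocol (Ye and Hu, 2017; Gadjov and Pavel, 2019). If its model is unknown, it can compute a stabilizing gain from data (De Persis and Tesi, 2020), even when an unmeasured exosystem acts during the experiment (Hu et al., 2024).

Wang et al. (2026a) combine these ingredients in an architecture that extends one of Romano and Pavel. Their main result, Theorem 4.1, certifies stability and convergence to the NE through one SDP per linear agent. Its proof has three layers:

1. a data-based closed-loop representation, a Schur complement, and Petersen's lemma;
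2. local Lyapunov functions, an M-matrix, and a stability theorem for interconnected systems;
3. the regulator equations of the whole network, whose solvability is taken from Huang (2004) and Guo and De Persis (2021), followed by a limiting argument that identifies the NE.

This paper replaces each layer with a few lines of linear algebra. Its contributions are the following.

- We prove Theorem 4.1 of Wang et al. (2026a) from first principles, with the same SDP, gain, and noise model. The internal model is read as in their proof, so that it contains the constant mode (Remark 3.1). Exosystems may differ between agents and may have Jordan blocks or growing modes.
- We show that this SDP has no solution for three or more agents. Removing the estimator from the design eliminates the obstruction, and the same proof covers the reduced design.

The relation to the closest work is as follows.

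- **Compared with Wang et al. (2026a),** we extract a single resolvent bound from the SDP and use it for both stability and regulation. We construct a trajectory with $y\equiv y^*$ one agent at a time, so no network regulator equations or limiting arguments arise. We also account for the estimates that enter the gradients, which the original proof replaces by true outputs (Remark 4.1). Their nonlinear extension is not considered.
- **Compared with Wang et al. (2026b),** which treats unconstrained games on acyclic graphs without estimates, we have no block triangular structure to exploit. That paper also handles its matrix inequality by direct substitution, but it still cites regulator-equation theory. We know of no other proof of the theorem considered here.
- **Compared with classical results,** the individual devices are not new. The substitution is the easy direction of Petersen's lemma (Petersen, 1987). The largest-block argument is that of Feingold and Varga (1962), combined here with the discrete maximum principle. Counting dimensions is a familiar idea behind the $p$-copy internal model principle (Francis and Wonham, 1975; Paunonen and Pohjolainen, 2014). Each argument is carried out in full below.

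### 1.1 Notation

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $v^{\mathsf H}$ for the conjugate transpose, and $\operatorname{col}$ for vertical stacking. Symmetric matrices are ordered by $\preceq$. A matrix is Hurwitz if all its eigenvalues have negative real part.

## 2 Problem Formulation

We recall the setting of Wang et al. (2026a). Agent $i\in\mathcal I=\{1,\dots,N\}$ obeys

$$
\dot x_i=A_ix_i+B_iu_i+D_iw_i,\qquad y_i=C_ix_i,\qquad \dot w_i=E_iw_i, \tag{1}
$$

where $x_i\in\mathbb R^{n_i}$, $y_i\in\mathbb R^{p_i}$, and $A_i,B_i,C_i,D_i$ are unknown.

**Assumption 2.1.** Each $E_i$ is known, and its spectrum lies in the closed right half-plane.

**Assumption 2.2.** The agents communicate over a connected undirected graph with weights $a_{ij}\in\{0,1\}$ and $a_{ii}=0$.

Let $\mathcal N_i$ be the set of neighbors of $i$, and let $d_i=|\mathcal N_i|$. Agent $i$ minimizes

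$$
J_i=y_i^\top Q_{ii}y_i+F_{ii}y_i+\rho_i+\sum_{j\ne i}\big(y_i^\top Q_{ij}y_j+y_j^\top F_{ij}y_j\big)
$$

over $y_i$ subject to $R_iy_i=h_i$, where $Q_{ii}\succ0$. Put $\bar Q_i=Q_{ii}+Q_{ii}^\top$. By convexity, $y^*$ is an NE exactly when there are multipliers $\varsigma_i^*$ with

$$
\bar Q_iy_i^*+\sum_{j\ne i}Q_{ij}y_j^*+F_{ii}^\top+R_i^\top\varsigma_i^*=0,\qquad R_iy_i^*=h_i,\qquad i\in\mathcal I. \tag{2}
$$

**Assumption 2.3.** System (2) has exactly one solution $(y^*,\varsigma^*)$.

**Problem 1.** Find decentralized controllers such that (i) the closed-loop state matrix is Hurwitz, and (ii) $y(t)\to y^*$ for all initial states of the agents, controllers, and exosystems.

Item (i) is the sense in which the original proof establishes stability. For constant or zero disturbances, it gives a globally exponentially stable equilibrium.

## 3 The Control Framework

### 3.1 The NE Model

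Agent $i$ stores an estimate $\hat y^i_j$ of each $y_j$ with $j\ne i$. We set $\hat y^i_i=y_i$ and $\hat y^j_{-i}=\operatorname{col}(\hat y^j_k)_{k\ne i}$. The multiplier and regulation error are given by

$$
\dot\varsigma_i=R_iy_i-h_i,\qquad e_i=\bar Q_iy_i+\sum_{j\ne i}Q_{ij}\hat y^i_j+F_{ii}^\top+R_i^\top\varsigma_i. \tag{3}
$$

### 3.2 The Communication Protocol

For a fixed $\delta>0$, the estimates evolve as

$$
\dot{\hat y}^i_j=\delta\sum_{l\in\mathcal N_i}(\hat y^l_j-\hat y^i_j),\qquad j\ne i. \tag{4}
$$

### 3.3 The Internal Model

The signal $\tilde w_i=\operatorname{col}(w_i,1,1)$ collects the disturbance and the constants that multiply $F_{ii}^\top$ and $h_i$. It is generated by $\tilde E_i=\operatorname{blkdiag}(E_i,0,0)$. The internal model is

$$
\dot\eta_i=\Sigma_i\eta_i+\hat\Sigma_ie_i,\qquad \Sigma_i=I_{p_i}\otimes\sigma_i,\qquad \hat\Sigma_i=I_{p_i}\otimes\hat\sigma_i. \tag{5}
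$$

Here $(\sigma_i,\hat\sigma_i)$ is a controllable single-input pair, and the characteristic polynomial $\mu_i$ of $\sigma_i$ satisfies

$$
\mu_i(\tilde E_i)=0,\qquad \mu_i\text{ has no root with negative real part.} \tag{6}
$$

By Assumption 2.1, one may take the minimal polynomial of $\tilde E_i$, or that of $\tilde E=\operatorname{blkdiag}(\tilde E_1,\dots,\tilde E_N)$.

**Remark 3.1.** Definition 3.1 of Wang et al. (2026a) is phrased for $E_i$, whereas their proof uses an internal model of the extended exosystem $\tilde E$. We follow the proof. If $E_i$ is singular, a model of $E_i$ already satisfies (6). Otherwise the constant mode has to be added, as Guo and De Persis (2021, Remark 2.3 of the arXiv version) point out in their setting. Section 6.2 shows that the theorem is false without it.

### 3.4 The Stabilizing Controller

The loop is closed by

$$
u_i=K_i\xi_i,\qquad \xi_i=\operatorname{col}(x_i,\hat y^i_{-i},\varsigma_i,\eta_i),\qquad K_i=[K_i^1\ K_i^2\ K_i^3\ K_i^4]. \tag{7}
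$$

## 4 Decentralized Data-Driven NE Seeking for Linear Dynamics

In the offline experiment, agent $i$ drops the terms $Q_{ij}\hat y^i_j$ from (3) and the incoming terms $\hat y^l_j$ from (4). This leaves $\dot{\tilde\xi}_i=\hat A_i\tilde\xi_i+\hat B_iu_i+\hat D_i\tilde w_i$, where

$$
\hat A_i=\begin{bmatrix}A_i&0&0&0\\0&-\delta d_iI&0&0\\R_iC_i&0&0&0\\ \hat\Sigma_i\bar Q_iC_i&0&\hat\Sigma_iR_i^\top&\Sigma_i\end{bmatrix},\quad
\hat B_i=\begin{bmatrix}B_i\\0\\0\\0\end{bmatrix},\quad
\hat D_i\tilde w_i=\begin{bmatrix}D_iw_i\\0\\-h_i\\ \hat\Sigma_iF_{ii}^\top\end{bmatrix}.
$$

Samples of $u_i$, $\tilde\xi_i$, $\tilde w_i$, and the measured derivative of $\tilde\xi_i$ at $T$ instants form the columns of $U_i^-$, $\Xi_i^-$, $W_i^-$, and $\Xi_i^+$. They satisfy

$$
\Xi_i^+=\hat A_i\Xi_i^-+\hat B_iU_i^-+\hat D_iW_i^-+\Pi_i^-, \tag{8}
$$

where $W_i^-$ and the noise $\Pi_i^-$ are unknown.

**Assumption 4.1.** A matrix $\Delta_i$ with $\Pi_i^-(\Pi_i^-)^\top\preceq\Delta_i\Delta_i^\top$ is given.

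The original statement also assumes that $\operatorname{col}(U_i^-,\Xi_i^-)$ has full row rank. We do not need this.

Following Hu et al. (2024), let the rows of the known matrix $\hat{\mathcal M}_i$ be the samples of the distinct modes of $\tilde E_i$. These are the nonzero real and imaginary parts of the functions $t^ke^{\lambda t}/k!$, $\operatorname{Im}\lambda\ge0$, that occur in $e^{\tilde E_it}$. Every entry of $\tilde w_i$ is a linear combination of them, so

$$
\hat{\mathcal M}_iS=0\quad\Longrightarrow\quad W_i^-S=0. \tag{9}
$$

Set $A_{\mathrm{cl},i}=\hat A_i+\hat B_iK_i$. For $j\ne i$, define the matrix $A_{\mathrm{cl},ij}$ by

$$
A_{\mathrm{cl},ij}\,\xi_j=\operatorname{col}\big(0,\ \delta a_{ij}\hat y^j_{-i},\ 0,\ \hat\Sigma_iQ_{ij}y_j\big),\qquad \hat y^j_j=y_j=C_jx_j, \tag{10}
$$

and let $\gamma_i=\sum_{j\ne i}\|A_{\mathrm{cl},ij}\|$. These are the blocks and coupling constants of Wang et al. (2026a). Their SDP asks for $P_i\succ0$, $S_i$, and $\tau_i,\chi_i,\alpha_i>0$ such that

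$$
P_i\succeq\tau_iI,\qquad \tau_i>2\alpha_i\gamma_i, \tag{11a}
$$

$$
\begin{bmatrix}\Xi_i^+S_i+(\Xi_i^+S_i)^\top+\chi_i\Delta_i\Delta_i^\top&S_i^\top&P_i\\S_i&-\chi_iI&0\\P_i&0&-\alpha_iI\end{bmatrix}\preceq0, \tag{11b}
$$

$$
\Xi_i^-S_i=P_i,\qquad \hat{\mathcal M}_iS_i=0. \tag{11c}
$$

The data enter the proof only through the next bound.

**Lemma 4.1.** Let Assumption 4.1 and (11) hold, and let $K_i=U_i^-S_i(\Xi_i^-S_i)^{-1}$. Then

$$
\|(sI-A_{\mathrm{cl},i})z\|>\gamma_i\|z\|\qquad\text{for all complex } z\ne0\text{ and }\operatorname{Re}s\ge0. \tag{12}
$$

In particular, $A_{\mathrm{cl},i}$ is Hurwitz.

**Proof.** Write $M=A_{\mathrm{cl},i}$ and $\Pi=\Pi_i^-$, and drop the index $i$. Multiplying (8) by $S$ and using (9) and (11c) gives $(\Xi^+-\Pi)S=MP$. Let $v=P^{-1}z$. Evaluating the form (11b) at $\operatorname{col}(v,-\Pi^\top v,z/\alpha)$ gives

$$
2\operatorname{Re}(v^{\mathsf H}Mz)+\chi\,v^{\mathsf H}(\Delta\Delta^\top-\Pi\Pi^\top)v+\|z\|^2/\alpha\le0.
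$$

The middle term is nonnegative. Since $v^{\mathsf H}z>0$ and $\|v\|\le\|z\|/\tau$, it follows that

$$
\|z\|^2/\alpha\le2\operatorname{Re}\big(v^{\mathsf H}(sI-M)z\big)\le(2/\tau)\,\|z\|\,\|(sI-M)z\|.
$$

Now use $\tau/(2\alpha)>\gamma$. ∎

**Theorem 4.1** (Wang et al., 2026a, Theorem 4.1)**.** Consider the agents (1) under Assumptions 2.1–2.3, with internal models as in (5)–(6) and data satisfying Assumption 4.1. If (11) is feasible for every $i$, then the controller (3)–(7) with $K_i=U_i^-S_i(\Xi_i^-S_i)^{-1}$ solves Problem 1. The convergence is exponential.

**Proof.** *Stability.* The homogeneous part of the closed loop is

$$
\dot\xi_i=A_{\mathrm{cl},i}\xi_i+\sum_{j\ne i}c_{ij},\qquad c_{ij}=\operatorname{col}\big(0,\ \delta a_{ij}\hat y^j_{-i},\ 0,\ \hat\Sigma_iQ_{ij}\hat y^i_j\big). \tag{13}
$$

Suppose that it has an eigenvector $\xi$ whose eigenvalue satisfies $\operatorname{Re}s\ge0$. Fix $j$ and any matrix $L$ with $p_j$ columns, and put $r_k=\|L\hat y^k_j\|$. For $k\ne j$, equation (4) gives

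$$
(s+\delta d_k)\hat y^k_j=\delta\sum_{l\in\mathcal N_k}\hat y^l_j,\qquad\text{hence}\qquad d_kr_k\le\sum_{l\in\mathcal N_k}r_l.
$$

Thus a maximum of $r$ at a vertex $k\ne j$ is shared by all neighbors of $k$. By connectivity, the maximum is attained at $j$, that is,

$$
\|L\hat y^k_j\|\le\|Ly_j\|\qquad\text{for all }k. \tag{14}
$$

Taking $L=\hat\Sigma_iQ_{ij}$ and comparing (13) with (10) yields $\|c_{ij}\|\le\|A_{\mathrm{cl},ij}\xi_j\|$. For an index $i$ that maximizes $\|\xi_i\|$, the bound (12) now gives

$$
\gamma_i\|\xi_i\|<\|(sI-A_{\mathrm{cl},i})\xi_i\|\le\sum_{j\ne i}\|A_{\mathrm{cl},ij}\|\,\|\xi_j\|\le\gamma_i\|\xi_i\|. \tag{15}
$$

This contradiction proves (i).

*Convergence.* By (i), any two solutions with the same disturbances approach each other exponentially. It therefore suffices to find one solution with $y\equiv y^*$.

Fix $i$ and let $\kappa=\deg\mu_i$. Let $\mathcal V$ be the $\kappa$-dimensional space of real solutions of $\mu_i(d/dt)\phi=0$, and let $\mathcal H$ be the $p_i\kappa$-dimensional space of real solutions of $\dot\eta=\Sigma_i\eta$. The space $\mathcal V$ is closed under differentiation. By (6), it contains the constants and the entries of $w_i$. Since $\mu_i(\Sigma_i)=0$, it also contains the entries of every $\eta\in\mathcal H$. Hence

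$$
\mathcal L(x,\eta)=\big(\dot x-(A_i+B_iK_i^1)x-B_iK_i^4\eta,\ \ C_ix\big)
$$

defines a linear map $\mathcal V^{n_i}\times\mathcal H\to\mathcal V^{n_i}\times\mathcal V^{p_i}$ between spaces of equal dimension.

If $\mathcal L(x,\eta)=0$, then $z=\operatorname{col}(x,0,0,\eta)$ solves $\dot z=A_{\mathrm{cl},i}z$, so $\mu_i(A_{\mathrm{cl},i})z=\mu_i(d/dt)z=0$. By (6), no eigenvalue of the Hurwitz matrix $A_{\mathrm{cl},i}$ is a root of $\mu_i$, and so $z=0$. Thus $\mathcal L$ is injective, and therefore surjective. Choose $(x_i,\eta_i)$ with

$$
\mathcal L(x_i,\eta_i)=\big(D_iw_i+B_iK_i^2y^*_{-i}+B_iK_i^3\varsigma_i^*,\ \ y_i^*\big),\qquad y^*_{-i}=\operatorname{col}(y_j^*)_{j\ne i}.
$$

Do this for each agent, and set $\hat y^i_{-i}\equiv y^*_{-i}$ and $\varsigma_i\equiv\varsigma_i^*$. By construction, (1) holds under (7) with $y\equiv y^*$. Both sides of (4) vanish. By (2), equation (3) holds with $e_i=0$, and then (5) holds because $\eta_i\in\mathcal H$. This is the required solution. ∎

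**Remark 4.1.** The original proof studies the matrix with blocks $A_{\mathrm{cl},i}$ and $A_{\mathrm{cl},ij}$. That matrix feeds the true $y_j$ into $e_i$, whereas the controller (3) uses $\hat y^i_j$. Inequality (14) is needed only to bridge this difference. For the matrix in the original proof, stability follows from (15) alone.

**Remark 4.2.** For $E_i=0$, the choice $\mu_i(s)=s$, $\hat\sigma_i=1$ turns (5) into an integrator. This gives Corollary 4.1 of Wang et al. (2026a).

## 5 Feasibility and a Reduced Design

The proof of Theorem 4.1 is complete. This section examines when its hypothesis can be met, beginning with an obstruction that (12) makes visible.

**Proposition 5.1.** Under Assumptions 2.2 and 4.1, if $N\ge3$, then (11) is infeasible for every agent.

**Proof.** Suppose that (11) holds for agent $i$. By (12) with $s=0$, every singular value of the square matrix $A_{\mathrm{cl},i}$ exceeds $\gamma_i$, and hence so does the norm of every row. The rows of the second block have norm $\delta d_i$. Thus $\delta d_i>\gamma_i$.

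For each $j\in\mathcal N_i$, pick $k\notin\{i,j\}$. By (10), $A_{\mathrm{cl},ij}$ maps a unit vector supported on $\hat y^j_k$ to a vector of norm $\delta$. Thus $\gamma_i\ge\delta d_i$, a contradiction. ∎

In particular, the six-agent simulation in Wang et al. (2026a) cannot be certified by (11) with the stated $\gamma_i$. This does not imply that the simulated gains fail to stabilize the network.

The obstruction comes from the estimator, which (14) already controls without any feedback. Define the *reduced design* by three changes:

- delete the second block of the offline state, together with the corresponding rows and columns of $\hat A_i$ and rows of $\hat B_i,\hat D_i,\Xi_i^\pm,\Pi_i^-,\Delta_i$;
- replace $\gamma_i$ in (11) by $\gamma_i^\circ=\sum_{j\ne i}\|\hat\Sigma_iQ_{ij}C_j\|$;
- set $K_i^2=0$ and $[K_i^1\ K_i^3\ K_i^4]=U_i^-S_iP_i^{-1}$.

The online equations (3)–(5) are unchanged.

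**Corollary 5.1.** Let Assumptions 2.1–2.3 and 4.1 and condition (6) hold. If the reduced SDPs are feasible, then the reduced design solves Problem 1, for any $N$ and any $\delta>0$.

**Proof.** Let $\zeta_i=\operatorname{col}(x_i,\varsigma_i,\eta_i)$, and let $A^\circ_{\mathrm{cl},i}$ be the reduced local closed-loop matrix. The proof of Lemma 4.1 gives (12) for $A^\circ_{\mathrm{cl},i}$ and $\gamma_i^\circ$.

A closed-loop eigenvector with $\operatorname{Re}s\ge0$ still satisfies (14). Taking $L=I$ shows that some $\zeta_i$ is nonzero, since otherwise all the estimates would vanish too. For $i$ maximizing $\|\zeta_i\|$, we obtain the contradiction

$$
\gamma_i^\circ\|\zeta_i\|<\|(sI-A^\circ_{\mathrm{cl},i})\zeta_i\|=\Big\|\sum_{j\ne i}\hat\Sigma_iQ_{ij}\hat y^i_j\Big\|\le\gamma_i^\circ\|\zeta_i\|.
$$

The convergence argument of Theorem 4.1 applies with $z=\operatorname{col}(x,0,\eta)$ and $A^\circ_{\mathrm{cl},i}$. ∎

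The next statement holds for either design, with the matrices and coupling constant of that design.

**Proposition 5.2.** Suppose that $\Pi_i^-=0$, $\Delta_i=0$, and $\operatorname{col}(U_i^-,\Xi_i^-,\hat{\mathcal M}_i)$ has full row rank. Let $M=\hat A_i+\hat B_iK$ be Hurwitz. There is $\bar\gamma>0$, depending only on $M$, such that the SDP has a solution with gain $K$ whenever the coupling constant is below $\bar\gamma$.

**Proof.** Choose $P\succ0$ and $S$ with

$$
MP+PM^\top=-2I,\qquad \operatorname{col}(U_i^-,\Xi_i^-,\hat{\mathcal M}_i)\,S=\operatorname{col}(KP,P,0).
$$

Then (11c) holds, and $\Xi_i^+S=MP$ by (8) and (9). Set $\tau=\lambda_{\min}(P)$, $\alpha=\|P\|^2$, and $\chi=\|S\|^2$. The Schur complement of the two lower diagonal blocks in (11b) is $-2I+S^\top S/\chi+P^2/\alpha\preceq0$, so (11b) holds. Take $\bar\gamma=\tau/(2\alpha)$. ∎

The offline system does not involve $Q_{ij}$ for $j\ne i$, and $\gamma_i^\circ$ tends to zero with these matrices. For such data and stabilizable reduced pairs, the reduced SDPs are therefore feasible on any connected graph once the cost coupling is weak enough.

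## 6 Examples

Both examples use exact data. In a controllable system, the input can be chosen to give the state and input any prescribed values at the sampling instants. The rank condition of Proposition 5.2 can therefore be met, for $T$ large enough, whenever the remaining rows are samples of linearly independent functions.

### 6.1 A Constrained Game on an Arbitrary Connected Graph

Take any $N$, any exosystems satisfying Assumption 2.1, and internal models as in (5)–(6). Let

$$
\dot x_i=u_i+D_iw_i,\quad y_i=x_i\in\mathbb R^2,\quad \bar Q_i=I,\quad Q_{ij}=\varepsilon I\ (j\ne i),\quad R_i=[0\ \ 1].
$$

The reduced pair is controllable by the Hautus test. Indeed, let $(a,b,c)$ be a left eigenvector with eigenvalue $\lambda$ that annihilates $\hat B_i$. Then $a=0$, $c\hat\Sigma_i=-bR_i$, $\lambda b=-b$, and $c\Sigma_i=\lambda c$. If $c\ne0$, then $\operatorname{Re}\lambda\ge0$, so $b=0$ and $c\hat\Sigma_i=0$. This contradicts controllability of $(\Sigma_i,\hat\Sigma_i)$. Hence $c=0$ and then $b=0$, so no such eigenvector exists.

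Assumption 2.3 holds at $\varepsilon=0$, and therefore for small $\varepsilon$. For such $\varepsilon$, Proposition 5.2 and Corollary 5.1 provide controllers that solve Problem 1.

### 6.2 Necessity of the Constant Mode

Take two adjacent scalar agents without constraints. Let $\delta=1$, $\varepsilon>0$, and

$$
\dot x_i=u_i+w_i,\qquad y_i=\varepsilon x_i,\qquad E_i=1,\qquad J_i=\frac{y_i^2}{2\varepsilon}+y_i.
$$

The NE is $y_i^*=-\varepsilon$. Use $\Sigma_i=\hat\Sigma_i=1$, which is an internal model of $E_i$ but not of $\tilde E_i$. The feedback $u_i=-3x_i-4\eta_i$ gives

$$
A_{\mathrm{cl},i}=\begin{bmatrix}-3&0&-4\\0&-1&0\\1&0&1\end{bmatrix},\qquad\gamma_i=\varepsilon.
$$

This matrix is independent of $\varepsilon$, and its only eigenvalue is $-1$. The $(x_i,\eta_i)$ subsystem is controllable, and the remaining data rows can be taken to sample $e^{-t}$, $1$, and $e^t$. By Proposition 5.2, for small $\varepsilon$ the original SDP (11) has a solution with this gain, from data of full row rank.

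For $w_i=0$, however, the closed-loop equilibrium satisfies $3x_i+4\eta_i=0$ and $\eta_i+x_i+1=0$. Hence $y_i\to-4\varepsilon\ne y_i^*$, and the requirement $\mu_i(0)=0$ cannot be dropped.

## 7 Conclusions

For linear agents whose internal models contain the constant mode, the NE seeking theorem of Wang et al. (2026a) follows from one resolvent bound. A largest-block argument turns that bound into network stability, and a dimension count turns it into exact regulation. The bound also shows that the original SDP is infeasible beyond two agents, while the same proof certifies a reduced SDP that is free of this obstruction. Strongly coupled costs and nonlinear agents remain outside the present analysis.
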